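\documentclass[final]{siamltex}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\bd}{\operatorname{bd}}

\begin{document}

\title{Convergence of Reweighted Least Squares for Cryo-EM Orientations Without Using Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Singer and Wen estimate the orientations of cryo-electron microscopy images by solving a sequence of reweighted semidefinite programs. Their convergence theorem states that the iterates are bounded and that all cluster points are stationary. We give a short, self-contained proof that uses no result from optimization theory. A stripped-down form of the known majorization argument gives stationarity as a variational inequality, with or without a spectral norm constraint. In the case covered by the original theorem, testing this inequality on one explicit curve then gives the Karush--Kuhn--Tucker conditions, with multipliers in closed form and without semidefinite duality. An appendix gives a direct proof of exact recovery from correct common lines.
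\end{abstract}

\begin{AM}
90C22, 90C26, 90C46, 92C55
\end{AM}

\section{Introduction}

Cryo-electron microscopy (cryo-EM) produces noisy two-dimensional projections of a molecule, and their orientations must be found before a three-dimensional model can be computed. The Fourier transforms of any two projections agree along a line through the origin. Van Heel \cite{vanHeel} and Vainshtein and Goncharov \cite{VG} showed how these common lines determine the orientations. Singer and Shkolnisky \cite{SS} fitted all of them at once through a semidefinite program (SDP).

Since many detected lines are wrong, Wang, Singer and Wen \cite{WSW} proposed to minimize a sum of unsquared residuals. One of their algorithms is an iteratively reweighted least squares (IRLS) procedure, and the theorem of their paper \cite[Theorem 7.2]{WSW} asserts that its iterates are bounded and have only stationary cluster points. Their proof, modeled on Mohan and Fazel \cite{MF}, uses SDP duality to attach multipliers to every iterate. It then bounds the multipliers, takes limits in the Karush--Kuhn--Tucker (KKT) conditions along two subsequences, and derives a contradiction from the equality case of the Cauchy--Schwarz inequality.

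Shorter proofs can be assembled from the general literature. The procedure is a conditional gradient method with unit step, as analyzed by Mangasarian \cite{Mangasarian}, Journ\'ee et al.\ \cite{JNRS}, Luss and Teboulle \cite{LT}, and Yurtsever and Sra \cite{YS}. It is also a majorization-minimization method, and the shortest argument known to us is that of Razaviyayn, Hong and Luo \cite[Theorem 1]{RHL}. These arguments end with a variational inequality. Reaching the KKT conditions takes a second ingredient, either strong duality under Slater's condition or the second-order analysis of low-rank factorizations \cite{BM,JBAS,Boumal}.

In this paper we prove both forms of stationarity from two elementary facts: $a^2/b\geq 2a-b$ for $b>0$, and a positive semidefinite matrix stays positive semidefinite when its diagonal blocks are rescaled to the identity. The first is familiar from the analysis of Weiszfeld's method \cite{BS}, and we use it in the manner of \cite{RHL}. The second takes the place of duality, and this is the main saving. The formula that it produces for the multipliers is known \cite{JBAS,Boumal}.

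Section \ref{sec:irls} describes the procedure and the two forms of stationarity. Section \ref{sec:proof} contains the proof, and Section \ref{sec:discussion} compares it with the earlier ones. The Appendix treats the exact recovery statement of \cite{WSW}, which is independent of the rest.

\section{The Relaxed Problem and the IRLS Procedure}
\label{sec:irls}

There are $K\geq2$ images. For $i\neq j$, the common line detected between images $i$ and $j$ is given by unit row vectors $\vec c_{ij},\vec c_{ji}\in\mathbb{R}^2$, about which nothing else is assumed. Matrices of size $2K\times2K$ are divided into $2\times2$ blocks, and $\bd(M)$ is $M$ with its off-diagonal blocks set to zero. We write $\langle A,B\rangle=\operatorname{trace}(A^TB)$.

\subsection{The cost function and the iteration}
The feasible set is
\[
\mathcal G=\{G\succcurlyeq0:\ G_{ii}=I_2,\ i=1,\ldots,K\},
\]
optionally restricted by the spectral norm constraint $\|G\|_2\leq\alpha K$, where $\frac23\leq\alpha<1$. In both cases $\mathcal G$ contains the identity. It is compact, because it is closed and its members have entries in $[-1,1]$.

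Fix $\epsilon>0$ and let $S_{ij}=\vec c_{ij}^{\,T}\vec c_{ji}$. The problem is\footnote{In \cite{WSW} the two vectors in $S_{ij}$ appear in the opposite order. As they are arbitrary, this does not affect the theorem. Terms with $i=j$ are constant on $\mathcal G$ and are omitted.}
\begin{equation}
\min_{G\in\mathcal G}\ F(G)=\sum_{i\neq j}r_{ij}(G),\qquad
r_{ij}(G)=\sqrt{2-2\langle G_{ij},S_{ij}\rangle+\epsilon^2}.
\label{eq:problem}
\end{equation}
On $\mathcal G$ we have $2-2\langle G_{ij},S_{ij}\rangle=zGz^T\geq0$, where the row vector $z$ has $\vec c_{ij}$ in block $i$, $-\vec c_{ji}$ in block $j$, and zeros elsewhere. Hence $r_{ij}\geq\epsilon$ on $\mathcal G$, and $F$ is smooth near $\mathcal G$.

The IRLS procedure weights each squared residual by the reciprocal of the current residual:
\begin{equation}
G^{k+1}\in\arg\min_{H\in\mathcal G}Q(H,G^k),\qquad
Q(H,G)=\sum_{i\neq j}\frac{r_{ij}(H)^2}{r_{ij}(G)}.
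\label{eq:irls}
\end{equation}
In \cite{WSW}, $G^1$ is the solution with unit weights. We allow any $G^1\in\mathcal G$ and any choice among the minimizers.

\subsection{Stationary points}
Let $C(G)=-\nabla F(G)$. This is the symmetric matrix with off-diagonal blocks $S_{ij}/r_{ij}(G)$ and zero diagonal blocks, which corresponds to $W\circ S$ in \cite{WSW}. Since $r_{ij}^2$ is affine,
\begin{equation}
Q(H,G)=F(G)-2\langle C(G),H-G\rangle.
\label{eq:affine}
\end{equation}
Stationarity of $G\in\mathcal G$ has two standard forms. The first is the variational inequality
\begin{equation}
\langle C(G),H-G\rangle\leq0\quad\text{for all }H\in\mathcal G.
\label{eq:vi}
\end{equation}
The second, for the problem without the spectral norm constraint, is the KKT system: for some symmetric block diagonal matrix $\Lambda$,
\begin{equation}
X=\Lambda-C(G)\succcurlyeq0,\qquad\langle X,G\rangle=0.
\label{eq:kkt}
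\end{equation}
Here $\Lambda$ is the matrix $\mathcal A^*(\mathbf y)$ of \cite{WSW}. The theorem there is stated without the spectral norm constraint, and its proof moves between the two forms. We therefore prove both, without assuming that they are equivalent.

\section{Convergence of the IRLS Procedure}
\label{sec:proof}

All that we need to know about the iterates is one inequality.

\begin{lemma}
\label{lem:step}
For every $k\geq1$ and every $H\in\mathcal G$,
\begin{equation}
Q(H,G^k)\geq2F(G^{k+1})-F(G^k).
\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:irls}), $Q(H,G^k)\geq Q(G^{k+1},G^k)$. Apply $a^2/b\geq2a-b$, which is $(a-b)^2\geq0$, to each term of the latter sum.
\end{proof}

\begin{theorem}
\label{thm:main}
The IRLS iterates form a bounded sequence, and each of its cluster points $G$ is stationary for (\ref{eq:problem}). More precisely, $G$ satisfies (\ref{eq:vi}), with or without the spectral norm constraint. Without that constraint it also satisfies (\ref{eq:kkt}), with
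\[
\Lambda=\tfrac12\bd(CG+GC),\qquad C=C(G).
\]
\end{theorem}

\begin{proof}
The iterates lie in the compact set $\mathcal G$, so they are bounded and $G\in\mathcal G$. With $H=G^k$, (\ref{eq:step}) reads $F(G^{k+1})\leq F(G^k)$, so the whole sequence $F(G^k)$ tends to $F(G)$. Now fix $H\in\mathcal G$ and take the limit of (\ref{eq:step}) along a subsequence converging to $G$. We obtain $Q(H,G)\geq F(G)$, which by (\ref{eq:affine}) is (\ref{eq:vi}).

Suppose that there is no spectral norm constraint. Take any $P\succcurlyeq0$ and let $D=\bd(P)$. For $t\geq0$, the matrix
\begin{equation}
H_t=(I+tD)^{-1/2}(G+tP)(I+tD)^{-1/2}
\label{eq:curve}
\end{equation}
is positive semidefinite with identity diagonal blocks, so $H_t\in\mathcal G$. As $t\to0$,
\[
H_t=G+t\left(P-\tfrac12(DG+GD)\right)+O(t^2).
\]
Moreover, $\frac12\langle C,DG+GD\rangle=\frac12\langle CG+GC,\bd(P)\rangle=\langle\Lambda,P\rangle$. Thus (\ref{eq:vi}) gives
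\[
\langle\Lambda-C,P\rangle=\lim_{t\downarrow0}\frac{\langle C,G-H_t\rangle}{t}\geq0.
\]
Taking $P=vv^T$ for arbitrary $v$ shows that $\Lambda-C\succcurlyeq0$. Taking $P=G$, for which $H_t=G$, shows that $\langle\Lambda-C,G\rangle=0$.
\end{proof}

The same proof covers the other powers of the residuals mentioned in \cite{WSW}. For $0<p\leq2$, let
\[
F(G)=\sum_{i\neq j}r_{ij}(G)^p,\qquad
Q(H,G)=\sum_{i\neq j}r_{ij}(H)^2\,r_{ij}(G)^{p-2},\qquad C=-\nabla F.
\]
Then (\ref{eq:affine}) holds with $2/p$ in place of $2$. The weighted arithmetic-geometric mean inequality $a^p\leq\frac p2a^2b^{p-2}+(1-\frac p2)b^p$ replaces the right side of (\ref{eq:step}) by $\frac2pF(G^{k+1})-(\frac2p-1)F(G^k)$. The proof of Theorem \ref{thm:main} then applies unchanged.

Without a rule for choosing among minimizers, the conclusion cannot be improved to convergence of the iterates. Let $K=2$ and $\vec c_{12}=\vec c_{21}=(1,0)$, with no spectral norm constraint. The two feasible matrices with $G_{12}=\operatorname{diag}(1,\pm1)$ have all residuals equal to $\epsilon$. Both solve every subproblem, so the iterates may alternate between them.

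\section{Discussion}
\label{sec:discussion}

Compared with \cite{WSW}, the proof has no multipliers for the iterates, and hence no existence theorem, bound or limit for them. It also has no second subsequence, no equality case and no argument by contradiction. The spectral norm constraint, for which \cite{WSW} only indicates that the arguments extend, needs no extra work in the form (\ref{eq:vi}).

Compared with the conditional gradient proof \cite[Theorem 6]{LT}, there is no gap function, no summation over the iterations and no extraction of a convergent sequence of maximizers. The closest argument is \cite[Theorem 1]{RHL}, of which Lemma \ref{lem:step} and the first paragraph of our proof are a specialization. Because $Q$ is affine in $H$, the limiting inequality is already the conclusion, and the matching of directional derivatives in \cite{RHL} reduces to the identity (\ref{eq:affine}). For (\ref{eq:vi}) alone this is a small gain, and we claim no new principle there.

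The larger gain is in the KKT form. The usual passage from (\ref{eq:vi}) to (\ref{eq:kkt}) quotes strong duality, which rests on a separation theorem and a constraint qualification. The alternative in \cite{BM,JBAS,Boumal} factors $G$, enlarges the factor by a column and examines second-order optimality conditions. For $P$ of rank one, the curve (\ref{eq:curve}) is the Gram matrix form of that enlargement followed by the retraction in \cite{Boumal}, and we owe the idea to these works. Written directly in terms of $G$, it needs no factorization, manifold or Hessian. A single first derivative gives the multiplier, dual feasibility and complementary slackness.

As in \cite{WSW}, the subproblems are assumed to be solved exactly, and a stationary point need not be a global minimizer.

\appendix
\section{Uniqueness of the Gram matrix when all common lines are correct}

The appendix of \cite{WSW} obtains exact recovery from a rank computation for three images and a uniqueness theorem for SDPs. We give a direct proof for all $K\geq3$. The geometric idea is that of angular reconstitution \cite{vanHeel,VG}; see \cite[Theorem 2.1]{Dynerman} for generic planes in $\mathbb{R}^3$. Here the competing planes may lie in a space of higher dimension, and viewing directions may repeat.

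Write the true rotations as $R_i=(A_i\ \ n_i)$, where $A_i$ is $3\times2$ and $n_i$ is the viewing direction. Assume that $A_i\vec c_{ij}^{\,T}=A_j\vec c_{ji}^{\,T}$ for all $i\neq j$, and that $n_1,n_2,n_3$ are linearly independent. We show that, on $\mathcal G$ without the spectral norm constraint, the matrix with blocks $A_i^TA_j$ is the only minimizer of each of
\[
\sum_{i\neq j}w_{ij}\left(2-2\langle G_{ij},S_{ij}\rangle\right)\quad(w_{ij}>0)
\qquad\text{and}\qquad
\sum_{i\neq j}\left\|\vec c_{ij}^{\,T}-G_{ij}\vec c_{ji}^{\,T}\right\|.
\]

All terms are nonnegative and vanish at that matrix, so any minimizer $G$ has $\langle G_{ij},S_{ij}\rangle=1$ for $i\neq j$. Factor $G_{ij}=U_i^TU_j$, where each $U_i\in\mathbb{R}^{2K\times2}$ has orthonormal columns. The unit vectors $U_i\vec c_{ij}^{\,T}$ and $U_j\vec c_{ji}^{\,T}$ have inner product $1$, so they are equal. Let $T_i=U_iA_i^T$, which is isometric on the plane $n_i^\perp$. Then $T_i$ and $T_j$ agree on the unit vector $A_i\vec c_{ij}^{\,T}\in n_i^\perp\cap n_j^\perp$. Since $n_i\times n_j$ is a multiple of this vector, possibly zero,
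\begin{equation}
T_i(n_i\times n_j)=T_j(n_i\times n_j)\quad\text{for all }i,j.
\label{eq:glue}
\end{equation}

Define a linear map $T$ on the basis $n_1\times n_2$, $n_2\times n_3$, $n_3\times n_1$ of $\mathbb{R}^3$ by the common values in (\ref{eq:glue}). The three pairs of basis vectors span the planes $n_a^\perp$, $a=1,2,3$, and $T=T_a$ on $n_a^\perp$. Hence $T$ preserves all inner products of basis vectors, that is, $T^TT=I_3$.

For any $i$, (\ref{eq:glue}) now shows that $T_i$ and $T$ agree on the vectors $n_i\times n_a$, $a=1,2,3$. These span $n_i^\perp$, because $n_1,n_2,n_3$ span $\mathbb{R}^3$. Therefore $U_i=T_iA_i=TA_i$, and $G_{ij}=A_i^TT^TTA_j=A_i^TA_j$.

\end{document}
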